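# EXACT PENALTIES IN $L^1$ SURFACE RECONSTRUCTION: A SHORT PRIMAL PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reconstruction method of Dobrev, Guermond, and Popov penalizes the gradient jumps of a continuous cubic finite element function and its misfit to vertex data. A short proof, without duality, is given of their result that large weights make every minimizer $\mathcal C^1$ and interpolatory. Both properties are obtained together under the necessary condition that the finite element space contain a $\mathcal C^1$ interpolant of the data. This condition is shown to hold on all conforming parallelogram meshes and to fail for some data on a mesh of convex quadrilaterals. On rectangular meshes of bounded aspect ratio, the thresholds are shown to be independent of the mesh-size.

**Key words.** finite elements, $L^1$-minimization, exact penalty, cubic splines, surface reconstruction

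**AMS subject classifications.** 41A15, 65N30, 90C25

## 1. Introduction.

A surface fitted to elevation data should not oscillate near cliffs and ridges. Lavery [8] addressed this problem by minimizing the $L^1$-norm of the second derivatives over $\mathcal C^1$ cubic splines. Dobrev, Guermond, and Popov [6] use continuous elements instead and add a penalty on the jumps of the normal derivative. Interpolation is either imposed or replaced by a second penalty. Their Proposition 2.5 links the two approaches: once the weights exceed thresholds that do not depend on the data, every minimizer is a $\mathcal C^1$ interpolant. This result is our subject. (The error estimate of [6] is independent of it and already has a proof of a few lines.)

The proof in [6], the only one that we know, passes to the dual linear program. It establishes strong duality and complementary slackness, bounds the dual variables when the penalized rows are independent, and then removes the dependent rows. The result also belongs to the theory of exact penalties, which goes back to Eremin and Zangwill; see [4, 11]. The standard route there combines Clarke's principle for the distance function [5, Prop. 2.4.3] with an error bound such as Hoffman's [7].

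Our proof compares a minimizer with a function on which the penalty vanishes. This idea is the one behind Clarke's principle, and we do not claim it as new. The simplification comes from observing that each penalty is a seminorm, up to a translation, so that the competitor can be obtained by a linear projection. Neither multipliers nor nearest points are needed, and no result of optimization theory is used. The whole statement reduces to a three-line lemma and three inequalities.

One hypothesis needs care. The statement in [6] is worded for all quadrilateral meshes, but its proof relies on the Bogner–Fox–Schmit interpolant [2], which is a construction for rectangles. We show that the statement is true for parallelograms and that two of its four assertions are false for general convex quadrilaterals. We prove those two assertions in exactly the cases where they can hold, namely, when a $\mathcal C^1$ interpolant exists.

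Section 2 contains the setting and the statements. The proof that replaces the appendix of [6] is section 3. The remaining material goes beyond what is proved in [6] and is not used in that section. In section 4 we obtain thresholds that are uniform in $h$ on rectangles of bounded aspect ratio, a point left open in [6, Remark 2.4]. Nonrectangular quadrilaterals are examined in the appendix.

## 2. The minimization problem.

**2.1. The finite element space.** Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygonal domain with a conforming mesh $\mathcal T_h$ of triangles and/or strictly convex quadrilaterals. The space $X_h$ consists of the continuous functions that are cubic on each triangle and bicubic, after the usual bilinear change of variables, on each quadrilateral. We write $d(v)$ for the vector of the values of $v$ at the vertices, and $\varpi$ for the vector of data. A function $v\in X_h$ is an *interpolant* if $d(v)=\varpi$. The piecewise linear/bilinear interpolant is an example.

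DEFINITION 2.1. *The data are* compatible *with the mesh if they have an interpolant in $X_h\cap\mathcal C^1(\overline\Omega)$.*

On a mesh of rectangles with sides parallel to the axes, all data are compatible. Indeed, a bicubic is determined by the values of
$$v,\quad v_x,\quad v_y,\quad v_{xy} \tag{2.1}$$
at the four corners. Prescribe these numbers at each vertex of the mesh. On a vertical edge, $v$ and $v_x$ are cubics in $y$ determined by the numbers at the two endpoints, and similarly on a horizontal edge. The resulting function is therefore $\mathcal C^1$. This is the construction of [2].

**2.2. The functional.** Let $E(v)$ and $N(v)$ be quadrature approximations, with positive weights, of
$$\sum_{T\in\mathcal T_h}\int_T\big(|v_{xx}|+2|v_{xy}|+|v_{yy}|\big)\qquad\text{and}\qquad\sum_{F}\int_F\big|[\![\partial_{\boldsymbol n}v]\!]\big|,$$
respectively, where $F$ runs over the interior edges. As in [6, (2.16)], each quadrature sum is required to lie between $c_1$ and $c_2$ times the integral that it replaces, for all $v\in X_h$ and with $c_1,c_2>0$. Consequently,
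$$E\text{ and }N\text{ are seminorms on }X_h,\qquad N(v)=0\iff v\in\mathcal C^1(\overline\Omega). \tag{2.2}$$
Section 3 uses only (2.2). We also introduce the seminorm $D(v)=|d(v)|_{\ell_1}$.

For $\alpha>0$ set
$$J(v)=E(v)+\alpha N(v)+\beta\,|d(v)-\varpi|_{\ell_1}.$$
The two problems considered in [6] are

- **(I)** minimize $J$ over the interpolants, with $\beta=0$;
- **(R)** minimize $J$ over $X_h$, with $\beta>0$.

Both have solutions, since $J(v)$ is the $\ell_1$-norm of an affine function of $v$.

**2.3. Exactness of the penalties.** The main result is the following.

PROPOSITION 2.1. *For every mesh as above, the following hold with thresholds that do not depend on the data.*

1. *There is $\bar\alpha$ such that, for compatible data and $\alpha>\bar\alpha$, all solutions of* (I) *are in $\mathcal C^1(\overline\Omega)$.*
2. *Consider problem* (R).
   - (a) *Given $\alpha$, there is $\bar\beta(\alpha)$ such that all solutions are interpolants when $\beta>\bar\beta(\alpha)$.*
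   - (b) *Given $\beta$, there is $\bar\alpha(\beta)$ such that all solutions are in $\mathcal C^1(\overline\Omega)$ when $\alpha>\bar\alpha(\beta)$.*
   - (c) *There is $\gamma$ such that, for compatible data and $\min(\alpha,\beta)>\gamma$, all solutions are interpolants and are in $\mathcal C^1(\overline\Omega)$.*

In parts 1 and 2(c) the conclusion itself provides a $\mathcal C^1$ interpolant, so compatibility is necessary. Proposition 2.1 thus contains [6, Prop. 2.5] in every case where that statement is true, as well as its variant for triangles [6, Remark 2.5]. Compatibility is automatic on rectangles by section 2.1. For other quadrilaterals we have the following complement.

PROPOSITION 2.2. (i) *If all the elements are parallelograms, then all data are compatible.* (ii) *There is a mesh of $90$ strictly convex quadrilaterals on which some data are not compatible.*

The proof is given in the appendix.

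## 3. Proof of Proposition 2.1.

LEMMA 3.1. *Let $p$ and $q$ be seminorms on $X_h$. There is $\gamma=\gamma(p,q)>0$ such that for every $v\in X_h$ one can find $w\in X_h$ with*
$$q(v-w)=0\qquad\text{and}\qquad p(w)\le\gamma\,q(v).$$

*Proof.* Write $X_h=K\oplus W$, where $K$ is the subspace on which $q$ vanishes. Then $q$ is a norm on the finite-dimensional space $W$, so $p\le\gamma q$ on $W$ for some $\gamma>0$. Let $w$ be the component of $v$ in $W$. Then $q(v-w)=0$, and hence $q(w)=q(v)$. ∎

Let $u$ be a solution. In each case we compare $u$ with $u-w$.

*Parts 1 and 2(c).* Let $z$ be a $\mathcal C^1$ interpolant. Apply the lemma with $p=E$, $q=N+D$, and $v=u-z$, noting that $N(v)=N(u)$. Then $u-w$ is a $\mathcal C^1$ interpolant. It is admissible in both problems, so
$$E(u)+\alpha N(u)+\beta D(v)=J(u)\le J(u-w)=E(u-w)\le E(u)+\gamma N(u)+\gamma D(v).$$
In problem (I) we have $D(v)=0$, and $\alpha>\gamma$ forces $N(u)=0$. In problem (R), $\min(\alpha,\beta)>\gamma$ forces $N(u)=D(v)=0$.

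*Part 2(a).* Let $z$ be any interpolant, and take $p=E+\alpha N$, $q=D$, and $v=u-z$. Then $u-w$ is an interpolant, so
$$p(u)+\beta D(v)=J(u)\le J(u-w)=p(u-w)\le p(u)+\gamma D(v).$$
Hence $D(v)=0$ when $\beta>\gamma$.

*Part 2(b).* Take $p=E+\beta D$, $q=N$, and $v=u$. Then $N(u-w)=0$, so
$$J(u)\le J(u-w)\le J(u)-\alpha N(u)+p(w)\le J(u)+(\gamma-\alpha)N(u).$$
Hence $N(u)=0$ when $\alpha>\gamma$.

In each case $p$ and $q$ do not involve the data, and therefore neither does the threshold $\gamma(p,q)$. ∎

## 4. Uniform thresholds on rectangles.

On rectangles the correction $w$ can be constructed locally. For the jumps we use a variant of the enriching map of Brenner and Sung [3].

PROPOSITION 4.1. *Assume that the elements are rectangles with sides parallel to the axes and aspect ratios at most $\kappa$. There is $\gamma$, depending only on $\kappa$, $c_1$, and $c_2$, with the following properties.*

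1. *If $\alpha>\gamma$, all solutions of* (I)*, and of* (R) *for any $\beta>0$, are in $\mathcal C^1(\overline\Omega)$.*
2. *If $\beta>\gamma$, all solutions of* (R)*, for any $\alpha>0$, are interpolants.*

*Proof.* Below, $c$ depends only on $\kappa,c_1,c_2$, and $h_T$ is the diameter of $T$. Scaling each element to the unit square and expanding in the basis dual to (2.1) gives, for $w\in X_h$,
$$E(w)\le c\sum_T\ \sum_{s\text{ corner of }T}\big(|w|+h_T|\nabla w|+h_T^2|w_{xy}|\big)(s), \tag{4.1}$$
where the derivatives are those of $w|_T$. Let $u$ be a solution.

(1) For each vertex $s$, select one rectangle $T_s$ having $s$ as a corner. Let $k$ be the $\mathcal C^1$ function whose values (2.1) at each $s$ are those of $u|_{T_s}$, and set $w=u-k$. Then $d(w)=0$.

Across an interior edge $F$, the jump $j_F=[\![\partial_{\boldsymbol n}u]\!]$ is a cubic. The tangential derivative of $u$ does not jump, and $u_{xy}$ jumps by $\pm j_F'$. Scaling gives
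$$|F|\max_F|j_F|+|F|^2\max_F|j_F'|\le c\int_F|j_F|.$$
Any rectangle $T$ with corner $s$ is reached from $T_s$ by crossing at most three interior edges ending at $s$, all of length comparable to $h_T$. The term $(T,s)$ of (4.1) is therefore at most $c\sum_{F\ni s}\int_F|j_F|$. Each vertex belongs to at most four rectangles, so $E(w)\le cN(u)$. Since $k$ is admissible,
$$J(u)\le J(k)\le J(u)+(c-\alpha)N(u),$$
and $N(u)=0$ when $\alpha>c$.

(2) Let $w$ be the $\mathcal C^1$ function with $d(w)=d(u)-\varpi$ and $w_x=w_y=w_{xy}=0$ at the vertices. Then $N(u-w)=N(u)$, and $E(w)\le cD(w)$ by (4.1). Thus
$$J(u)\le J(u-w)\le J(u)+(c-\beta)D(w),$$
and $D(w)=0$ when $\beta>c$. ∎

*Remark 4.1.* The computations reported in [6, Remark 2.4] suggest that $\alpha=5$ is enough. We prove uniformity in $h$, but not this particular value.

## 5. Conclusion.

The exactness of the penalties in [6] follows from splitting off the kernel of a seminorm and applying the triangle inequality. The only geometric question is whether a $\mathcal C^1$ interpolant exists. One always does on parallelograms, but not on general convex quadrilaterals. On rectangles of bounded aspect ratio, a local version of the argument gives thresholds that are independent of each other and of the mesh-size.

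## Appendix. Proof of Proposition 2.2.

The obstruction to smooth interpolation used below is the vertex enclosure constraint of Peters [9]. Part (i) avoids it in the way indicated in [9], by matching a single quadratic at each vertex. For $\mathcal C^1$ spaces of degree at least four on quadrilaterals, see [1]. The result closest to part (ii) is that of Qiu [10], who gives triangulations, including ones built from symmetric sectors, on which $\mathcal C^1$ cubics cannot interpolate all vertex data.

LEMMA A.1. *The vertices of a parallelogram mesh can be ordered so that each is joined by interior edges to at most two earlier vertices, and so that these edges, when there are two, are not parallel.*

*Proof.* It suffices to show that every nonempty graph $G$ made of mesh vertices and interior edges has a vertex of degree at most one, or a vertex of degree two whose edges are not parallel. One then places that vertex last, removes it, and repeats.

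Suppose that $G$ has no such vertex. We may assume that $G$ is connected. Walk once around its unbounded face, keeping that face on the right. Let $n$ be the number of steps, where an edge may be traversed twice, and let $\varphi_1,\dots,\varphi_n$ be the angles on the left between consecutive steps. The total turning is $2\pi$, so $\sum_i\varphi_i=(n-2)\pi$.

Each step has a parallelogram on its left, whose angles at the two ends of the step add up to $\pi$. The parallelograms of two consecutive steps are distinct. Otherwise the left angle would be a corner of one parallelogram, and $G$ would have only two edges at that vertex, not parallel. The two corners therefore occupy disjoint parts of the left angle. Summing gives $n\pi\le\sum_i\varphi_i=(n-2)\pi$, a contradiction. ∎

*Proof of (i).* Following this order, we attach to each vertex $s$ a quadratic polynomial $Q_s$ with $Q_s(s)=\varpi_s$. We require that every interior edge carry a cubic which, at each endpoint $s$, agrees to second order with the restriction of $Q_s$ to the edge. If $s'$ is an earlier neighbor of $s$, this cubic is determined by $Q_{s'}$ and $\varpi_s$. It prescribes the first and second derivatives of $Q_s$ at $s$ in the direction $s'-s$. By Lemma A.1 there are at most two such directions, and they are independent, so $Q_s$ exists.

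On a parallelogram with sides $a$ and $b$, let $v$ be the bicubic for which $v,\partial_av,\partial_bv,\partial_a\partial_bv$ agree at each corner $s$ with those of $Q_s$. On an interior edge with direction $a$, the trace of $v$ from either side is the cubic above. Hence $\nabla v=\nabla Q_s$ and $\partial_a\nabla v=\partial_a\nabla Q_s$ at both endpoints $s$. The components of $\nabla v$ are cubics along the edge, so they are the same from both sides. Thus $v$ is a $\mathcal C^1$ interpolant. ∎

*Proof of (ii).* Let $a_j=(\cos\frac{j\pi}3,\sin\frac{j\pi}3)$, with indices modulo $6$, and set
$$O=0,\qquad A_j=5a_j,\qquad B_j=3(a_j+a_{j+1}),\qquad P_j=15a_j.$$
Divide the hexagon $P_0\cdots P_5$ into $30$ triangles: the triangles $OA_jA_{j+1}$, and those joining $B_j$ to the four sides of the trapezoid $A_jP_jP_{j+1}A_{j+1}$. In each triangle, choose a point interior to its medial triangle and join it to the midpoints of the three sides. This gives $90$ strictly convex quadrilaterals. We choose the points generically, so that the two new edges at the midpoint of an interior side are never parallel.

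Suppose that $v\in X_h\cap\mathcal C^1(\overline\Omega)$ equals $1$ at the midpoint of $A_0P_0$ and $0$ at all other mesh vertices. We derive a contradiction in three steps.

*Step 1: Relations on the triangulation.* At a mesh vertex, let $g_e$ be the one-sided derivative of $\nabla v$ along a vector $e$ pointing along an edge. If $e$ and $e'$ bound a quadrilateral, the symmetry of the Hessian on that element gives $g_e\cdot e'=g_{e'}\cdot e$.

At the midpoint of an interior side, the edge directions are $e,-e,c,c'$, with $c$ and $c'$ independent. We have $g_e\cdot c=g_c\cdot e=-g_{-e}\cdot c$, and likewise for $c'$. Hence $g_e=-g_{-e}$, and $v$ is a $\mathcal C^2$ cubic spline along the side.

A $\mathcal C^2$ cubic spline $f$ on $[0,1]$ with one knot at $\frac12$ and $f(0)=f(1)=0$ satisfies
$$f''(0)=24f(\tfrac12)-7f'(0)+f'(1),$$
as one checks on the basis $t(1-t)$, $t(1-t)(1-2t)$, $(t-\frac12)_+^3-\frac t8$.

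For a side $SX$ of the triangulation and a point $Y$, put $[X,Y]_S=g_{X-S}\cdot(Y-S)$, evaluated at $S$. This is linear in $Y-S$. We have shown that
$$[X,Y]_S=[Y,X]_S\quad\text{for each triangle }SXY, \tag{A.1}$$
$$[X,X]_S=24\,v\big(\tfrac{S+X}2\big)+\big(\nabla v(X)-7\nabla v(S)\big)\cdot(X-S)\quad\text{for each interior side }SX. \tag{A.2}$$

*Step 2: Symmetrization.* These relations are linear in $v$ and involve only the triangulation, which is invariant under the twelve symmetries $\sigma$ of the hexagon. Let $\epsilon(\sigma)=1$ if $\sigma$ preserves $\{A_0,A_2,A_4\}$, and $\epsilon(\sigma)=-1$ otherwise. Replace $v$ by $\frac12\sum_\sigma\epsilon(\sigma)\,v\circ\sigma$.

The new function is $\mathcal C^1$ and still satisfies (A.1)–(A.2); it need not belong to $X_h$. It is even across the lines $OA_j$ and odd across the lines $OB_j$. It equals $(-1)^j$ at the midpoint of $A_jP_j$ and $0$ at the other midpoints. By (A.1), $[X,Y]_S=0$ for each triangle $SXY$ whose angle at $S$ is bisected by a line $OB_j$.

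*Step 3: The contradiction.* In the basis $(a_0,a_1)$, write
$$A=A_0=(5,0),\qquad A'=A_1=(0,5),\qquad A''=A_5=(5,-5),$$
$$B=B_0=(3,3),\qquad B'=B_5=(6,-3),\qquad P=P_0=(15,0),\qquad P'=P_1=(0,15).$$

At $O$, oddness gives $\nabla v(O)=0$ and $[A,A']_O=[A,A'']_O=0$. Since $A=A'+A''$, we get $[A,A]_O=0$. Then (A.2) and evenness give $\nabla v(A)=0$, and so $\nabla v(A')=0$. Using (A.2) again, $[O,O]_A=[A',A']_A=0$.

At $A$, the identity $O-A=(A'-A)+(A''-A)$ and evenness give $[O,A']_A=0$. Thus $[A',Y]_A$ vanishes for $Y=O$ and $Y=A'$, hence for all $Y$. In particular $[B,A']_A=0$. Now
$$P-A=10(B-A)-6(A'-A)=-10(B-A)-10(B'-A).$$
The first expression gives $[B,P]_A=10[B,B]_A$. The second, with evenness, gives $[P,P]_A=-20[P,B]_A$. Therefore
$$[P,P]_A=-200\,[B,B]_A. \tag{A.3}$$

At $B$ we have $[A,A']_B=[P,P']_B=0$, and
$$P-B=-3(A-B)-6(A'-B),\qquad 9(A-B)=(P-B)-2(P'-B).$$
Hence $[A,P]_B=-3[A,A]_B$ and $9[P,A]_B=[P,P]_B$. Therefore
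$$[P,P]_B=-27\,[A,A]_B. \tag{A.4}$$

By symmetry there are numbers $\lambda$ and $\mu$ such that
$$\nabla v(B)\cdot(xa_0+ya_1)=\lambda(x-y),\qquad\nabla v(P)\cdot(xa_0+ya_1)=\mu(2x+y).$$
Formula (A.2) gives
$$[B,B]_A=-5\lambda,\quad[P,P]_A=24+20\mu,\quad[A,A]_B=-35\lambda,\quad[P,P]_B=21\mu-105\lambda.$$
Then (A.4) reads $\mu=50\lambda$, while (A.3) reads $24+20\mu=1000\lambda$. These equations are incompatible. ∎

## REFERENCES

[1] M. Bercovier and T. Matskewich, *Smooth Bézier surfaces over unstructured quadrilateral meshes*, arXiv:1412.1125, 2014.

[2] F. K. Bogner, R. L. Fox, and L. A. Schmit, *The generation of interelement-compatible stiffness and mass matrices by the use of interpolation formulas*, in Proceedings of the Conference on Matrix Methods in Structural Mechanics, Wright-Patterson Air Force Base, OH, 1965.

[3] S. C. Brenner and L.-Y. Sung, *$C^0$ interior penalty methods for fourth order elliptic boundary value problems on polygonal domains*, J. Sci. Comput., 22/23 (2005), pp. 83–118.

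[4] J. V. Burke, *An exact penalization viewpoint of constrained optimization*, SIAM J. Control Optim., 29 (1991), pp. 968–998.

[5] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[6] V. Dobrev, J.-L. Guermond, and B. Popov, *Surface reconstruction and image enhancement via $L^1$-minimization*, SIAM J. Sci. Comput., 32 (2010), pp. 1591–1616.

[7] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[8] J. E. Lavery, *Shape-preserving, multiscale interpolation by bi- and multivariate cubic $L_1$ splines*, Comput. Aided Geom. Design, 18 (2001), pp. 321–343.

[9] J. Peters, *Smooth interpolation of a mesh of curves*, Constr. Approx., 7 (1991), pp. 221–246.

[10] J. Qiu, *Vertex interpolation by bivariate $C^1$ cubic splines: Counterexamples, geometric stability, and indecomposable defects*, arXiv:2609.06364, 2026.

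[11] J. J. Ye, *The exact penalty principle*, Nonlinear Anal., 75 (2012), pp. 1642–1654.
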